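\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\newcommand{\X}{{\bf X}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bn}{{\boldsymbol\nu}}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\ind}{{\bf 1}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=15pt\hangafter=1}

\begin{document}
\title{On the local form of the multivariate upcrossings index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We determine which functions agree, near a given point, with the upcrossings index of a $d$-dimensional stationary sequence. The sequences have continuous marginals and satisfy condition $\Delta$ at high levels, and the value at the point is taken in $(0,1)$.

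When the marginal extremal indices are positive, these functions are, for every $d\ge2$, exactly the continuous scale-invariant functions of bounded Hardy--Krause variation.

Without that restriction the class is larger. For $d=2$ it is described exactly by the convergence of an integral of one-sided second differences. For every $d\ge 2$ the same criterion describes the restrictions of the index to non-radial lines.

It follows that the index is absolutely continuous along lines, and that it can have arbitrarily sharp peaks but not arbitrarily sharp troughs.

\section{Introduction}

Let $\X=\{(X_{n,1},\ldots,X_{n,d})\}_{n\ge1}$, $d\ge2$, be a stationary sequence with continuous marginal distribution functions. Its $j$-th marginal sequence is $\X_j$, and ${\bf M}_n=(M_{n,1},\ldots,M_{n,d})$ is the componentwise maximum of its first $n$ terms. Put
$$c_j(u)=P(X_{1,j}\le u<X_{2,j}),\qquad A_i(\bu)=\bigcup_{j=1}^d\{X_{i,j}\le u_j<X_{i+1,j}\}.$$
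Levels $\bu_n$ are \emph{normalized for} $\bn\in(0,\infty)^d$ if
$$P(X_{1,j}>u_{n,j})\to0\quad\text{and}\quad nc_j(u_{n,j})\to\nu_j,\qquad j=1,\ldots,d.$$
The first requirement says that the levels are high. It excludes levels falling to the left endpoint, which are also rarely upcrossed.

We use the mixing condition of Nandagopalan (1990) and the index of Viseu, Pereira, Martins and Ferreira (2010).

\begin{defi}
Condition $\Delta(\bu_n)$ holds if, for some $l_n=o(n)$, we have $P(E\cap F)-P(E)P(F)\to0$ uniformly in $k$, $E$ and $F$. Here $E$ and $F$ are generated by the events $\{X_{i,j}\le u_{n,j}\}$ with $1\le i\le k$ and with $k+l_n\le i\le n$, respectively.
\end{defi}

\begin{defi}
$\X$ is \emph{admissible} if normalized levels exist for each $\bn$ and, for every choice of them, $\Delta(\bu_n)$ holds and
$$nP(A_1(\bu_n))\to\Lambda(\bn),\qquad P\Big(\bigcap_{i=1}^n\overline{A_i(\bu_n)}\Big)\to e^{-L(\bn)},$$
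where $\Lambda$ and $L$ are finite and depend only on $\bn$. Its \emph{upcrossings index} is $\eta=L/\Lambda$.
\end{defi}

Ferreira (2006) introduced this index for $d=1$, where it is a number. Viseu {\it et al.} (2010), who write $\varphi$ for $e^{-\Lambda}$, interpreted $1/\eta(\bn)$ as a mean cluster size and computed it under independence and oscillation conditions. They also raised the question of how the limiting quantities depend on $\bn$. The subsequent work of Sebasti\~ao {\it et al.} (2012) and Martins and Sebasti\~ao (2015) concerns estimation for $d=1$.

The possible forms of the multivariate extremal index were studied by Smith and Weissman (1996), Martins and Ferreira (2005) and Ehlert and Schlather (2008). That index is a ratio of two convex functions, a fact which rests on the monotonicity of exceedances in the level. Upcrossings are not monotone in the level, and $\Lambda$ need not be convex. Moreover $\eta$ remains meaningful when the extremal indices vanish. For sequences with zero extremal index see Asmussen (1998) and Doukhan {\it et al.} (2015).

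This paper gives necessary and sufficient conditions for a function to be, locally, an upcrossings index. The conditions involve only the function itself, through the following two classes.

\begin{defi}
Let $Q=[{\bf p},{\bf q}]\subset(0,\infty)^d$ be a closed rectangle. On a finite product grid in $Q$ containing ${\bf p}$, a function $f$ is the distribution function of a unique signed measure. Let $\|f\|_Q$ be the supremum, over all such grids, of the total variation of that measure. We write $f\in\V(\bn^0)$ if $f$ is continuous and $\|f\|_Q<\infty$ on some $Q$ with $\bn^0$ in its interior.
\end{defi}

This is local bounded variation in the sense of Hardy and Krause.

\begin{defi}
For a function $f$ of one variable let
$$D_f(s,h)=\sup_{0\le y\le h}\Big\{f(s)-\frac{f(s-y)+f(s+y)}2\Big\}.$$
We write $f\in\B(s_0)$ if $f$ is continuous near $s_0$ and, for some $\delta>0$,
\begin{equation}\label{crit}
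\int_0^\delta\int_{s_0-\delta}^{s_0+\delta}D_f(s,h)\,ds\,\frac{dh}{h^2}<\infty.
\end{equation}
\end{defi}

Consider scale-invariant functions whose value at $\bn^0$ lies in $(0,1)$. We prove the following.
\begin{itemize}
\item Such a function agrees near $\bn^0$ with the index of an admissible sequence having positive marginal extremal indices if and only if it belongs to $\V(\bn^0)$ (Theorem \ref{T1}).
\item For $d=2$, the function $f(\nu_1/\nu_2)$ agrees near $\bn^0$ with the index of some admissible sequence if and only if $f\in\B(\nu^0_1/\nu^0_2)$. In any dimension, (\ref{crit}) characterizes the restrictions of indices to a non-radial line through $\bn^0$ (Theorem \ref{T2}).
\end{itemize}
Condition (\ref{crit}) is not symmetric under $f\mapsto-f$. For instance, $\frac12-1/\log(1/|s|)$ is such a restriction near $s=0$, and $\frac12+1/\log(1/|s|)$ is not.

The results are local, and their converse parts exclude the value $1$. For $d\ge3$ without positive extremal indices, only the restrictions to lines are characterized.

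In Section 2 we relate $\Lambda$ to lengths of unions of intervals and construct the sequences that will be needed. Positive extremal indices are treated in Section 3. In Section 4 we show that (\ref{crit}) yields a decomposition into tent functions with positive weights, and in Section 5 we apply this to the general case. Section 6 contains examples.

\section{Upcrossing rates}

A \emph{box} is a vector $B=(I_1,\ldots,I_d)$ of bounded intervals $I_j=[a_j,b_j)\subset[0,\infty)$, with $a_j=b_j=0$ when $I_j$ is empty. With $|\cdot|$ denoting length, put
$$\Lambda_B(\bn)=\Big|\bigcup_j\nu_jI_j\Big|,\qquad K_B(\bn)=\sum_j\nu_j|I_j|-\Lambda_B(\bn),$$
$$W(B)=\sum_j|I_j|,\qquad b(B)=\max_jb_j .$$
A box represents one step of the sequence, and $K_B\ge0$ measures the simultaneous upcrossings in that step. We write $\Sigma(\bn)=\sum_j\nu_j$, and $|m|$ for the total variation of a measure $m$. The letter $C$ denotes constants that may change from line to line.

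Let $\X$ be admissible. Each $c_j$ is continuous and tends to $0$ at $+\infty$. Hence, for all large $t$,
$$u_j(t)=\sup\{u:c_j(u)\ge1/t\}$$
is finite and nondecreasing in $t$, and $c_j(u_j(t))=1/t$. Since $u_j(n)$ eventually exceeds any levels normalized for $\nu_j=2$, we have $P(X_{1,j}>u_j(t))\to0$. Write $\bu(y/\bn)=(u_j(y/\nu_j))_{j\le d}$ and
$$\Lambda^{(y)}(\bn)=yP\big(A_1(\bu(y/\bn))\big),\qquad F_n(\bn)=P\big({\bf M}_n\le\bu(n/\bn)\big).$$

\begin{lema}\label{basic}
Let $\X$ be admissible.
\begin{enumerate}
\item[{\bf(i)}] $\Lambda^{(y)}\to\Lambda$ and $F_n\to e^{-L}$ locally uniformly. The functions $\Lambda$ and $L$ are continuous and homogeneous of degree one, $\Lambda$ is positive and $L$ is nondecreasing.
\item[{\bf(ii)}] There are finite measures $m_T$ on boxes such that $\int W\,dm_T=d$ and $\int\Lambda_B\,m_T(dB)\to\Lambda$ pointwise as $T\to\infty$.
\end{enumerate}
\end{lema}

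\begin{proof}
{\bf(i)} Whenever $\bn^{(n)}\to\bn$, the levels $\bu(n/\bn^{(n)})$ are normalized for $\bn$. The probability of no upcrossing in $n$ steps differs from $P({\bf M}_n\le\bu_n)$ by at most $2\sum_jP(X_{1,j}>u_{n,j})$. Thus $\Lambda^{(n)}(\bn^{(n)})\to\Lambda(\bn)$ and $F_n(\bn^{(n)})\to e^{-L(\bn)}$. This gives locally uniform convergence and continuity of the limits.

The identity $\Lambda^{(y)}(c\bn)=c\Lambda^{(y/c)}(\bn)$ extends the convergence to real $y$ and shows that $\Lambda$ is homogeneous. Clearly $\Lambda\ge\max_j\nu_j$, and $F_n$ is nonincreasing.

A block of length $l=o(n)$ contains an exceedance of $\bu_n$ with probability at most $\sum_j\{P(X_{1,j}>u_{n,j})+lc_j(u_{n,j})\}\to0$. For fixed $k$, split $1,\ldots,n$ into $k$ blocks, delete $l_n$ terms from each and apply $\Delta(\bu_n)$. This standard argument gives
$$P({\bf M}_n\le\bu_n)-P({\bf M}_{[n/k]}\le\bu_n)^k\to0.$$
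Hence $L(\bn)=kL(\bn/k)$, and $L$ is homogeneous by continuity.

{\bf(ii)} As $u_j$ is monotone, $I_j^T=\{t\in[T,T^2]:X_{1,j}\le u_j(t)<X_{2,j}\}$ is a random interval. It contains each $t\in[T,T^2]$ with probability $1/t$, so $E|I_j^T|=\log T$. Also
$$E\Big|\bigcup_j\nu_jI_j^T\Big|=\int_0^\infty P\Big(y\in\bigcup_j\nu_jI_j^T\Big)dy=\int_T^{T^2}\Lambda^{(y)}(\bn)\frac{dy}y+O(1).$$
Indeed the integrand equals $\Lambda^{(y)}(\bn)/y$ on $[T\max\nu_j,T^2\min\nu_j]$, vanishes outside $[T\min\nu_j,T^2\max\nu_j]$, and never exceeds $\Sigma(\bn)/y$. Take for $m_T$ the law of $(I_1^T,\ldots,I_d^T)$ divided by $\log T$. Endpoints of the intervals play no role.
\end{proof}

The converse statements will rest on one construction. It uses regenerative sequences, in the manner of Rootz\'en (1988) and Smith (1988).

\begin{prop}\label{real}
Let $\bn^0\in(0,\infty)^d$, $0<\ell<1$ and $\beta=2\max_j\nu_j^0/\nu_1^0$. Let $m$ be a measure on boxes with $W>0$ such that $M=\int W\,dm$ satisfies $(\beta+1)M<\min(\ell,1-\ell)$. Then there is an admissible, absolutely regular sequence for which, near $\bn^0$,
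$$\Lambda=\Sigma-\int K_B\,m(dB),\qquad L=\ell\,\Sigma .$$
Its marginal upcrossings indices are positive. If $\int b(B)\,m(dB)<\infty$, its marginal extremal indices exist and are positive.
\end{prop}

\begin{proof}
The quantities $K_B$, $W(B)$ and $b(B)$ are homogeneous of degree one in $B$. After rescaling the boxes and reweighting $m$ we may assume $b(B)=1$. The last hypothesis then says that $m$ is finite. Put $N=N(B)=\lceil1/W(B)\rceil$ and $\pi(dB)=m(dB)/N(B)$, so that $|\pi|\le M$.

Let $1/R$ be uniform on $(0,1)$. A cycle begins with one or two copies of ${\bf0}$, each with probability $1/2$. It continues according to a type chosen independently of $R$.
\begin{itemize}
\item A cycle of type $B$ visits
$$R\beta{\bf e}_1,\quad R(a_1,0,\ldots,0),\quad R(a_1,a_2,0,\ldots,0),\quad\ldots,\quad R{\bf a},$$
and then repeats the pair $R{\bf b},R{\bf a}$ exactly $\min(N,\lceil\sqrt R\rceil)$ times.
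\item A cycle of type $(j,i)$ repeats the pair $R{\bf e}_j,{\bf0}$ exactly $i$ times.
\end{itemize}
The types $B$ receive the weights $\pi$. To define the other weights, put
$$r_1=\beta|\pi|+\int|I_1|\,dm,\qquad p_1=\ell-\beta|\pi|,$$
$$r_j=\int a_j\,d\pi+\int|I_j|\,dm,\qquad p_j=\ell\qquad(j\ge2).$$
Our hypothesis gives $0<p_j<1-r_j$. So there are finitely many weights $w_{ji}\ge0$, $i\ge1$, with $\sum_iw_{ji}=p_j$ and $\sum_iiw_{ji}=1-r_j$. Give these to the types $(j,i)$, and divide all weights by their total $Z$.

The cycle length is aperiodic, and its mean $\mu$ is finite because $E\sqrt R<\infty$. Let $\X$ be the stationary regenerative sequence with independent cycles of this law. Replace every zero coordinate by an independent uniform variable on $(-1,0)$. This makes the marginals continuous and has no effect at positive levels. The sequence is a function of a stationary aperiodic Harris chain, namely the remaining part of the current cycle. Such chains are absolutely regular (Bradley (2005), Section 3), so $\Delta$ holds for all levels.

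Take the levels $u_j=y/\nu_j$ and put $V=y/R$, which is uniform on $(0,y)$. In a cycle of type $B$ the number of steps with an upcrossing is
$$\ind_{\{V<\beta\nu_1\}}+\sum_{j\ge2}\ind_{\{V<a_j\nu_j\}}+\min\big(N,\lceil\sqrt{y/V}\,\rceil\big)\ind_{\{V\in\bigcup_j\nu_jI_j\}}.$$
Since $NW\le d+1$, dominated convergence gives the following limits as $y\to\infty$, locally uniformly in $\bn$:
\begin{align*}
Zy\,E(\text{upcrossings of coordinate $j$ in a cycle})&\to\nu_j,\\
Zy\,E(\text{steps with an upcrossing in a cycle})&\to\Sigma(\bn)-\int K_B(\bn)\,dm,\\
Zy\,P(\text{a cycle contains an exceedance})&\to L_0(\bn),
\end{align*}
where
$$L_0(\bn)=\int\max\big(\beta\nu_1,\max_j\nu_jb_j\big)\,d\pi+\sum_jp_j\nu_j .$$
Near $\bn^0$ we have $\beta\nu_1\ge\max_j\nu_j$, and so $L_0=\ell\Sigma$.

Stationary rates are cycle means divided by $\mu$. The first limit therefore shows that the normalized levels are exactly those with $u_{n,j}\sim n/(Z\mu\nu_j)$, and the second identifies $\Lambda$. The initial incomplete cycle is almost surely bounded, and $(1+o(1))n/\mu$ cycles begin by time $n$. Hence the third limit gives $P({\bf M}_n\le\bu_n)\to e^{-L_0(\bn)}$, that is, $L=L_0$.

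The same argument for coordinate $j$ alone gives a marginal upcrossings index $\eta_j\ge\ell$. Finally, $Zy$ times the mean number of exceedances of $y$ by coordinate $j$ in a cycle converges to a limit $\tau_j\le C(1+|m|)$. When $m$ is finite, $\X_j$ thus has extremal index $\eta_j/\tau_j>0$.
\end{proof}

\section{The index under positive extremal indices}

The norm $\|\cdot\|_Q$ is lower semicontinuous under pointwise convergence. It is submultiplicative, since a product of two distribution functions belongs to the image of the product measure under the componentwise maximum (compare Bl\"umlinger and Tichy (1989)). A continuous function with $\|f\|_Q<\infty$ has the form $f(\bn)=\sigma([{\bf p},\bn])$ for a finite signed measure $\sigma$ on $Q$ (Aistleitner and Dick (2015), Theorem 3).

For intervals $E_1,\ldots,E_d$, inclusion--exclusion gives the second of the bounds
\begin{equation}\label{indic}
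\big\|\ind_{\{\nu_j\in E_j\text{ for all }j\}}\big\|_Q\le2^d,\qquad\big\|\ind_{\{\nu_j\in E_j\text{ for some }j\}}\big\|_Q\le4^d .
\end{equation}
Writing $\Lambda_B(\bn)=\int_0^\infty\ind_{\{y\in\bigcup\nu_jI_j\}}dy$, we deduce
\begin{equation}\label{KB}
\|K_B\|_Q\le C_Q\,b(B).
\end{equation}

\begin{lema}\label{alg}
If $f\in\V(\bn^0)$ and $\Psi$ is analytic near $f(\bn^0)$, then $\Psi(f)\in\V(\bn^0)$. For every admissible sequence, $L\in\V(\bn^0)$.
\end{lema}

\begin{proof}
Since $f$ is continuous, its measure $\sigma$ vanishes on every Borel subset of each hyperplane $\{w_j=\nu_j^0\}$. For a smaller rectangle $Q'=[{\bf p}',{\bf q}']$, the norm $\|f-f({\bf p}')\|_{Q'}$ is at most the variation of $\sigma$ on $\bigcup_j\{p_j'<w_j\le q_j'\}$. So $\|f-f(\bn^0)\|_{Q'}\to0$ as $Q'$ shrinks to $\bn^0$. For small $Q'$ the power series of $\Psi$ then converges in norm.

By (\ref{indic}), $\|F_n\|_Q\le2^d$. Hence $e^{-L}\in\V(\bn^0)$, and we take logarithms.
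\end{proof}

The next lemma is a local, signed version of the spectral representation of homogeneous distribution functions (see Ressel (2013)).

\begin{lema}\label{spec}
Let $g\in\V(\bn^0)$ be homogeneous of degree one. Then, near $\bn^0$,
$$g(\bn)=\sum_{\emptyset\ne S\subset\{1,\ldots,d\}}\int\min_{j\in S}(\nu_jw_j)\,H_S(d{\bf w}),$$
where $H_S$ is a finite signed measure with compact support in $(0,\infty)^S$. In particular $g$ is, near $\bn^0$, a difference of two convex functions.
\end{lema}

\begin{proof}
Suppose that, on a rectangle around $\bn^0$, all mixed increments of $g$ in more than $k$ distinct variables vanish. For $k=d$ this is no restriction.

Let $S$ have $k$ elements. The mixed increments in the variables of $S$ do not depend on the other variables. They define a finite signed measure $\sigma_S$ near $(\nu_j^0)_{j\in S}$, and locally $\sigma_S(cE)=c\,\sigma_S(E)$ by homogeneity. Fix $i\in S$ and use the coordinates $r=\nu_i$ and $\omega_j=\nu_j/r$. On a small product neighbourhood the scaling relation forces $\sigma_S=dr\,H(d\boldsymbol\omega)$ for a finite signed measure $H$.

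The function
$$\int\min_{j\in S}\frac{\nu_j}{\omega_j}\,H(d\boldsymbol\omega)=\int\!\!\int_0^\infty\ind_{\{r\omega_j\le\nu_j,\ j\in S\}}\,dr\,H(d\boldsymbol\omega)$$
has the same $S$-increments as $g$ near $\bn^0$. It is homogeneous, lies in $\V(\bn^0)$, and depends only on the variables of $S$. Subtracting these functions for all $S$ of size $k$ reduces $k$ by one. After the step $k=1$ the remainder is constant and homogeneous, hence zero.
\end{proof}

We now show that both signs in this representation can be produced by boxes, with an arbitrarily small total length apart from a term proportional to $g(\bn^0)$.

\begin{lema}\label{boxes}
Let $g\in\V(\bn^0)$ be homogeneous of degree one, with $\gamma=g(\bn^0)>0$. Then $g=\int K_B\,m(dB)$ near $\bn^0$ for a positive measure $m$ such that
$$\int b(B)\,m(dB)<\infty,\qquad\int W\,dm\le5\gamma/\min_j\nu_j^0 .$$
\end{lema}

\begin{proof}
Use the variables $x_j=\nu_j/\nu_j^0$. To return to $\bn$ we divide $I_j$ by $\nu_j^0$, so it suffices to obtain $\int W\,dm\le5\gamma$. Apply Lemma \ref{spec}, normalize so that $\min_{j\in S}w_j=1$, and let $H=\sum_S|H_S|$.

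Take $0<\delta<1/10$ and restrict to $|x_j-1|\le\delta/100$. An index with $w_j>1+\delta/10$ then never attains the minimum and can be deleted from $S$. So, without increasing $H$, we may assume $1\le w_j\le1+\delta/10$. Write $\psi_S=\min_{j\in S}x_jw_j$. Intervals not specified below are empty.

Take $I_j=[w_j,1+\delta)$ for $j\in S$, except that one index $i\in S$ has $I_i=[w_i,1+2\delta)$. The union of the $x_jI_j$ is $[\psi_S,(1+2\delta)x_i)$. Hence
$$K_B=\psi_S+\text{a linear function}.$$
If $S$ has at least two elements, pick $l\in S$, use the preceding intervals for $S\setminus\{l\}$, and add $I_l=[1-\delta,w_l)$. The new overlap has length $(x_lw_l-\psi_{S\setminus\{l\}})_+=x_lw_l-\psi_S$. Hence
$$K_B=\psi_{S\setminus\{l\}}-\psi_S+\text{a linear function}.$$
By telescoping, $-\psi_S$ is also, up to a linear function, a sum of at most $d$ functions $K_B$. All these boxes have $W\le C\delta$, and the linear functions have coefficients bounded by $C=C(d)$. Integrating, we obtain a finite positive measure $m_0$ with
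$$g=\int K_B\,dm_0+\sum_j\lambda_jx_j,\qquad\int W\,dm_0\le CH\delta,\qquad|\lambda_j|\le CH.$$
Evaluation at $\bx=(1,\ldots,1)$, where $0\le K_B\le W$, shows that $\gamma'=\sum_j\lambda_j$ lies in $[\gamma-CH\delta,\gamma]$.

It remains to produce the linear function. For $i\ne j$, the box with $I_i=[1-\delta,1+\delta)$ and $I_j=[1,1+2\delta)$ has $K_B=(1+\delta)x_i-x_j$ and $W=4\delta$. The box with $I_i=[2,3)$ and $I_j=[1,4)$ has $K_B=x_i$ and $W=4$. The numbers $\lambda_j-\gamma'/d$ have sum zero, so there are $0\le c_{ij}\le CH$ such that
$$\sum_j\lambda_jx_j=\sum_{i\ne j}c_{ij}\big((1+\delta)x_i-x_j\big)+\sum_i\Big(\frac{\gamma'}d-\delta\sum_{j\ne i}c_{ij}\Big)x_i .$$
For small $\delta$ all the coefficients on the right are nonnegative. The resulting measure $m$ is finite, is carried by boxes with $b(B)\le4$, and has $\int W\,dm\le4\gamma+CH\delta\le5\gamma$.
\end{proof}

\begin{teo}\label{T1}
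Let $d\ge2$ and $\bn^0\in(0,\infty)^d$.
\begin{enumerate}
\item[{\bf(i)}] Suppose that $\X$ is admissible and each $\X_j$ has an extremal index $\theta_j>0$. Then $\eta$ is homogeneous of degree zero and $\eta\in\V(\bn^0)$. Moreover, for each $Q=[{\bf p},{\bf q}]$,
\begin{equation}\label{theta}
\|\Lambda\|_Q\le4^d\sum_jq_j/\theta_j .
\end{equation}
\item[{\bf(ii)}] Let $f\in\V(\bn^0)$ be homogeneous of degree zero, with $0<f(\bn^0)<1$. Then $f=\eta$ near $\bn^0$ for an admissible, absolutely regular sequence with positive marginal extremal indices.
\end{enumerate}
\end{teo}

\begin{proof}
{\bf(i)} Write $\bar F(u)=P(X_{1,j}>u)$ and let $\bar F(u)\downarrow0$. With $n=[\tau/\bar F(u)]$, the inequality $P(M_{n,j}>u)\le\bar F(u)+nc_j(u)$ gives
$$1-e^{-\theta_j\tau}\le\tau\liminf c_j(u)/\bar F(u).$$
Letting $\tau\to0$, we get $\limsup\bar F/c_j\le1/\theta_j$.

As a function of $\bn\in Q$, the indicator of $A_1(\bu(y/\bn))$ has norm at most $4^d$, by (\ref{indic}). It vanishes identically unless $X_{2,j}>u_j(y/q_j)$ for some $j$. Therefore
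$$\|\Lambda^{(y)}\|_Q\le4^d\sum_jyP\big(X_{1,j}>u_j(y/q_j)\big),$$
and (\ref{theta}) follows by lower semicontinuity. Lemmas \ref{basic} and \ref{alg} now apply to $\eta=L/\Lambda$.

{\bf(ii)} For small $\varepsilon>0$ put $\ell=(1-\varepsilon)f(\bn^0)$ and $g=\Sigma\,(1-\ell/f)$. Then $g\in\V(\bn^0)$ is homogeneous of degree one and $g(\bn^0)=\varepsilon\Sigma(\bn^0)$. Lemma \ref{boxes} represents $g$ with $\int W\,dm\le C\varepsilon$, where $C$ depends only on $\bn^0$. For small $\varepsilon$ Proposition \ref{real} applies, and near $\bn^0$ it gives $\eta=\ell\Sigma/(\Sigma-g)=f$.
\end{proof}

\section{One-sided second differences}

For a continuous function $G$ on an interval, let $\kappa(G)$ be the total variation of $G''$ when this distribution is a measure. The map $f\mapsto D_f(s,h)$ is sublinear, and $D_v(s,h)\le v(s)$ when $v\ge0$. Also $D_G(s,h)$ is at most the integral of $\frac12(h-|s-x|)_+$ against the variation measure of $G''$. Hence, if $G\le f$,
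\begin{equation}\label{est}
\int D_f(s,h)\,ds\le\|f-G\|_1+\tfrac12h^2\kappa(G),
\end{equation}
where the integral is over those $s$ for which $[s-h,s+h]$ lies in the interval. In particular $\B(s_0)$ is a convex cone that contains the differences of convex functions.

For $0<p<q$, the \emph{tent} $T_{p,q}$ is the continuous function that vanishes outside $[p,q]$, equals $1$ at $\sqrt{pq}$, and is linear between these points. Our aim is to decompose a function satisfying (\ref{crit}) into tents with \emph{positive} weights. Signed expansions of this kind are classical in Besov spaces. The connection between maximal differences and one-sided approximation goes back to the averaged moduli of Sendov and Popov (1988).

The first lemma combines the Faber--Schauder expansion with a cutting procedure in the spirit of Chacon and Walsh (1976).

\begin{lema}\label{caps}
Let $J\subset(0,\infty)$ be a compact interval. Let $v\ge0$ be continuous on $\mathbb R$ and supported in $J$, with $\kappa(v)<\infty$. For each $\delta>0$ there is a positive measure $m$ on tents supported in $J$ such that
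$$v=\int T\,dm,\qquad|m|\le C_J\big(\|v\|_1/\delta+\delta\kappa(v)\big).$$
\end{lema}

\begin{proof}
Call a continuous, piecewise linear function a \emph{cap} if it is concave on an interval $[p,q]$ and zero outside. Its \emph{bending} $\kappa^\circ$ is the total decrease of its slope in $(p,q)$.

Let $v$ be a cap. Subdivide $[p,q]$ repeatedly at geometric means. The intervals of generation $l$ have lengths comparable with $w_l=2^{-l}(q-p)$, with constants depending on $J$. By concavity, the linear interpolants of generations $l+1$ and $l$ differ by a nonnegative combination of the tents on those intervals. Let $H_l$ be the sum of the coefficients. Comparison of areas gives $H_l\le C\|v\|_1/w_l$. Each coefficient is at most the length of its interval times the bending inside it, so also $H_l\le Cw_l\kappa^\circ$. Using the first bound when $w_l>\delta$ and the second otherwise,
$$\sum_lH_l\le C\big(\|v\|_1/\delta+\delta\kappa^\circ\big).$$

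Next let $v\ne0$ be piecewise linear. Choose a concave kink, and let $p$ and $q$ be the nearest convex kinks on either side. On $[p,q]$ the excess of $v$ over its chord is a cap $z$. Subtract $\vartheta z$ from $v$, with the largest $\vartheta\le1$ for which no concave kink appears at $p$ or $q$. The result is nonnegative and has fewer kinks. The mass of the negative part of its second derivative has dropped by exactly the bending of $\vartheta z$. By induction, $v$ is a finite sum of caps with total bending at most $\kappa(v)$. The bound follows by addition.

In general, take linear interpolants $v_n\to v$ supported in $J$. They are nonnegative and $\kappa(v_n)\le\kappa(v)$. Their measures have a weak limit point $m$ on the compact set $\{(p,q)\in J^2:p\le q\}$. For continuous $\psi$, the integral $\int T_{p,q}\psi$ is continuous on that set if it is given the value $0$ when $p=q$. Hence $v=\int_{p<q}T\,dm$ almost everywhere. Both sides are continuous, so they agree everywhere.
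\end{proof}

\begin{prop}\label{atoms}
Let $s_0>0$ and $f\in\B(s_0)$. There is a continuous $F\ge0$, supported in $J=[s_0/2,2s_0]$, such that $F-f$ is constant near $s_0$ and the following hold.
\begin{enumerate}
\item[{\bf(i)}] There are continuous functions $0=G_0\le G_1\le\cdots\le F$ with
$$\sum_{j\ge0}\big(2^j\|F-G_j\|_1+2^{-j}\kappa(G_j)\big)<\infty.$$
\item[{\bf(ii)}] $F=\int T\,dm$ for a finite positive measure $m$ on tents supported in $J$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\delta<s_0/2$ in (\ref{crit}), and $c$ with $f(s_0)+c>0$. Let $z(s)=a(|s-s_0|-\delta/8)_+$, with $a$ so large that $f+c-z<0$ for $\delta/4\le|s-s_0|\le\delta$. Put $F=(f+c-z)_+$ for $|s-s_0|\le\delta$, and $F=0$ elsewhere.

We always have $0\le D_F\le F$. Where $F(s)>0$ and $h\le\delta/4$, we also have $D_F\le D_f+D_{-z}$. Thus the nondecreasing function $E(h)=\int_{\mathbb R}D_F(s,h)\,ds$ is bounded and satisfies
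\begin{equation}\label{sumE}
\sum_{j\ge0}2^jE(2^{-j})<\infty .
\end{equation}

{\bf(i)} For $|y|\le h$, the definition of $D_F$ at the point $s+y$ gives
$$F(s)\ge2F(s+y)-F(s+2y)-2D_F(s+y,h).$$
Average this with the probability density $\phi_h(y)=h^{-2}(h-|y|)_+$. We get the minorant
$$g_h=2F*\phi_h-F*\phi_{2h}-2D_F(\cdot,h)*\phi_h\le F,$$
and integration shows that $\|F-g_h\|_1=2E(h)$.

The second difference $F(s+h)-2F(s)+F(s-h)$ has integral zero, and its negative part is at most $2D_F(s,h)$. Its $L^1$ norm is therefore at most $4E(h)$. Since $(F*\phi_h)''$ is this difference divided by $h^2$, and $\kappa(\phi_h)=4/h^2$, we obtain
$$\kappa(g_h)\le17E(2h)/h^2 .$$

Put $G_j=\max(0,g_{1/2},g_{1/4},\ldots,g_{2^{-j}})$. Then $\|F-G_j\|_1\le2E(2^{-j})$ for $j\ge1$. Let $U$ be a convex function whose second derivative is the sum of the negative parts of $g''_{1/2},\ldots,g''_{2^{-j}}$. Then $G_j+U$ is a maximum of convex functions, so the negative part of $G_j''$ is at most $U''$. For a compactly supported function, the positive and negative parts of the second derivative have equal mass. Hence
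$$\kappa(G_j)\le\sum_{i=1}^j\kappa(g_{2^{-i}})\le17\sum_{i=1}^j4^iE(2^{1-i}).$$
Now (i) follows from (\ref{sumE}).

{\bf(ii)} Apply Lemma \ref{caps} to $G_j-G_{j-1}$ with $\delta=2^{-j}$. By (i), the sum $m$ of the resulting measures is finite and $F=\int T\,dm$ almost everywhere. Both sides are continuous.
\end{proof}

\begin{coro}\label{chain}
Let $f\in\B(s_0)$. Let $\Psi$ be $C^2$ near $f(s_0)$ with $\Psi'>0$, and let $\chi$ be a local $C^2$ diffeomorphism with $\chi(t_0)=s_0$. Then $\Psi\circ f\circ\chi\in\B(t_0)$.
\end{coro}

\begin{proof}
After translations we may suppose that $s_0>0$ and that $f$ is the function $F$ above. Extend $\Psi$ from a neighbourhood of $F(s_0)$ to an increasing $C^2$ function on $\mathbb R$. On a fixed interval around $t_0$, the function $\Psi\circ G_j\circ\chi$ is a minorant of $\Psi\circ F\circ\chi$, at $L^1$ distance at most $C\|F-G_j\|_1$. Moreover
$$\kappa(\Psi\circ G_j\circ\chi)\le C\big(\kappa(G_j)+\|G_j'\|_1+\|G_j'\|_2^2\big)\le C\kappa(G_j),$$
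because $\|G_j'\|_1\le|J|\kappa(G_j)$ and, integrating by parts, $\|G_j'\|_2^2\le\|F\|_\infty\kappa(G_j)$. Use these minorants in (\ref{est}) for $2^{-j-1}<h\le2^{-j}$, and sum over $j$.
\end{proof}

\section{The index in the general case}

Fix a line $\bn(s)=\bn^0+s{\bf v}$, where ${\bf v}$ is not a multiple of $\bn^0$. Along the excluded lines $\eta$ is constant. Choose $\delta>0$ such that $\bn(s)\in(0,\infty)^d$ for $|s|\le2\delta$, and let $\mathcal N(f)$ be the integral in (\ref{crit}) with $s_0=0$.

The bound (\ref{KB}) depends on the positions of the intervals, and these are controlled by exceedances. The next bound depends only on their lengths, which are controlled by upcrossings.

\begin{lema}\label{onebox}
There is a constant $C$, depending only on $\bn^0$, ${\bf v}$ and $\delta$, such that $\mathcal N\big(-\Lambda_B(\bn(\cdot))\big)\le CW(B)$ for every box $B$.
\end{lema}

\begin{proof}
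Write $W=W(B)$. Group together the coordinates for which the affine functions $\nu_j(s)/\nu_j^0$ coincide. Within each group, replace the intervals $\nu_j^0I_j$ by the components of their union. Then
$$\bigcup_j\nu_j(s)I_j=\bigcup_i\lambda_i(s)J_i ,$$
with at most $d$ nonempty intervals $J_i$ of total length at most $CW$. Intervals with the same factor $\lambda_i$ are disjoint. If $\lambda_i\ne\lambda_l$, the derivative of $\lambda_i/\lambda_l$ is bounded away from zero on $[-2\delta,2\delta]$. We have
$$-\Lambda_B(\bn(s))=-\sum_i\lambda_i(s)|J_i|+\sum_iv_i(s),$$
where
$$v_i(s)=\Big|\lambda_i(s)J_i\cap\bigcup_{l<i,\ \lambda_l\ne\lambda_i}\lambda_l(s)J_l\Big| .$$
The first sum is affine, so it suffices to bound $\mathcal N(v_i)$. Let $J_i=[a,b)$.

The function $v_i$ is nonnegative, continuous and piecewise linear, with a bounded number of pieces. Its slope involves only endpoints lying in the closure of $\lambda_i(s)J_i$, and these move with speed at most $Cb$. Hence $\kappa(v_i)\le Cb$.

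We claim that $\|v_i\|_1\le CW^2/b$ on $[-2\delta,2\delta]$. If $a<b/2$, then $b\le CW$ and the claim follows from $v_i\le CW$. If $a\ge b/2$, use
$$v_i(s)\le\lambda_i(s)\sum_{l:\,\lambda_l\ne\lambda_i}\int_a^b\ind_{\{y\lambda_i(s)/\lambda_l(s)\in J_l\}}\,dy .$$
For fixed $y$ and $l$, the indicator equals $1$ on a set of $s$ of measure at most $C|J_l|/y\le CW/b$. Integration proves the claim.

Now apply (\ref{est}) with $G=0$ and with $G=v_i$:
$$\mathcal N(v_i)\le C\int_0^\infty\min\Big(\frac{W^2}{bh^2},\,b\Big)dh=2CW.\qedhere$$
\end{proof}

\begin{teo}\label{T2}
Let $d\ge2$ and $\bn(s)=\bn^0+s{\bf v}$, with ${\bf v}$ not a multiple of $\bn^0\in(0,\infty)^d$.
\begin{enumerate}
\item[{\bf(i)}] For every admissible sequence, $\eta(\bn(\cdot))\in\B(0)$.
\item[{\bf(ii)}] Let $f\in\B(0)$ and $0<f(0)<1$. Then there is an admissible, absolutely regular sequence, with positive marginal upcrossings indices, such that $\eta(\bn(s))=f(s)$ for all small $|s|$.
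\end{enumerate}
In particular, let $d=2$, $t_0=\nu_1^0/\nu_2^0$ and $0<f(t_0)<1$. Then $f(\nu_1/\nu_2)$ agrees near $\bn^0$ with the index of an admissible sequence if and only if $f\in\B(t_0)$.
\end{teo}

\begin{proof}
{\bf(i)} The functional $\mathcal N$ is sublinear. By Fatou's lemma it is also lower semicontinuous under pointwise convergence. Lemmas \ref{basic}(ii) and \ref{onebox} therefore give
$$\mathcal N\big(-\Lambda(\bn(\cdot))\big)\le Cd .$$
If $L(\bn^0)=0$, then $L\equiv0$ by monotonicity and homogeneity, and there is nothing to prove. Otherwise $L$ is positive and, by Lemmas \ref{alg} and \ref{spec}, is locally a difference of convex functions. Corollary \ref{chain} shows that the restrictions of $\log L$ and $-\log\Lambda$ to the line belong to $\B(0)$. So does their sum, and so does its exponential $\eta(\bn(\cdot))$.

{\bf(ii)} Relabel the coordinates so that $t(s)=\nu_1(s)/\nu_2(s)$ is not constant. It is then a local diffeomorphism. Let $t_0=t(0)$ and $\ell=(1-\varepsilon)f(0)$, and define $k$ and $g$ by
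$$k(t(s))=\frac{\Sigma(\bn(s))}{\nu_2(s)}\Big(1-\frac{\ell}{f(s)}\Big),\qquad g(\bn)=\nu_2\,k(\nu_1/\nu_2).$$
Put $\gamma=g(\bn^0)=\varepsilon\Sigma(\bn^0)$. With the smooth positive function $r(s)=\Sigma(\bn(s))/\nu_2(s)$,
$$k\circ t=r-\ell\exp\{-(\log f-\log r)\}.$$
Since $y\mapsto-e^{-y}$ is increasing, Corollary \ref{chain} gives $k\in\B(t_0)$. By Proposition \ref{atoms}, near $t_0$,
$$k=c+\int T\,dm_1,$$
where $c$ is a constant and $m_1$ is a finite positive measure on tents supported in $[t_0/2,2t_0]$.

Every tent comes from a box. With $\rho=\sqrt{q/p}$, take
$$I_2=\frac1{\rho-1}\,[1,\rho),\qquad I_1=\frac{I_2}{\sqrt{pq}},$$
and leave the other intervals empty. Then
$$K_B(\bn)=|\nu_1I_1\cap\nu_2I_2|=\nu_2T_{p,q}(\nu_1/\nu_2),\qquad W(B)\le1+2/t_0 .$$

Choose $w>0$ so small that the tents with $q-p<w$ have $m_1$-mass at most $\gamma/(2\nu_2^0)$. Their contribution $g_1$ to $g$ is a mixture of functions $K_B$ with $\int W\le C\gamma$, and $0\le g_1(\bn^0)\le\gamma/2$. The boxes of the remaining tents have bounded $b(B)$. So $g-g_1\in\V(\bn^0)$ by (\ref{KB}), and its value at $\bn^0$ lies in $[\gamma/2,\gamma]$. Lemma \ref{boxes} applies to it.

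Altogether $g=\int K_B\,dm$ near $\bn^0$, with $m\ge0$ and $\int W\,dm\le C\varepsilon$, where $C$ depends only on $\bn^0$. For small $\varepsilon$, Proposition \ref{real} gives a sequence with $\eta=\ell\Sigma/(\Sigma-g)$ near $\bn^0$. On the line this equals $f$.

For the last assertion take ${\bf v}=(\nu_2^0,0)$, so that $t(s)=t_0+s$, and use the homogeneity of $\eta$.
\end{proof}

\begin{coro}\label{cons}
Let $\X$ be admissible.
\begin{enumerate}
\item[{\bf(i)}] $\eta$ is absolutely continuous on every compact segment in $(0,\infty)^d$.
\item[{\bf(ii)}] If the restriction of $\eta$ to some line is not locally a difference of convex functions, then some $\X_j$ has no positive extremal index.
\end{enumerate}
\end{coro}

\begin{proof}
Statement (i) follows from Theorem \ref{T2}(i) and Proposition \ref{atoms}(ii), since $\|T'\|_1=2$ for every tent. For (ii), suppose that all the marginal extremal indices are positive. By Theorem \ref{T1} and Lemma \ref{spec}, $\Sigma\eta$ is locally a difference of convex functions. On a line this property survives division by the positive affine function $\Sigma$.
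\end{proof}

\section{Examples}

In the first two examples $\omega$ is continuous, increasing and concave on some interval $[0,a]$, with $\omega(0)=0$, and $0<\eta_0<1$.

\begin{ex}
Consider the peak $f(s)=\eta_0-\omega(|s|)$. It is convex on each side of $0$, so $D_f(s,h)=0$ for $|s|\ge h$. For $|s|<h$ we have $D_f(s,h)\le\omega(2h)-\omega(|s|)$. Hence
$$\mathcal N(f)\le2\int_0^\delta\int_0^{2h}r\,d\omega(r)\,\frac{dh}{h^2}\le4\omega(2\delta).$$
By Theorem \ref{T2}, every such peak occurs in an upcrossings index. Thus no modulus of continuity is shared by all indices, whereas the multivariate extremal index is locally Lipschitz.

If $\omega(h)/h\to\infty$, as for $\omega(h)=\sqrt h$, the peak is not a difference of convex functions. By Corollary \ref{cons}(ii), every admissible sequence with this peak has a marginal with no positive extremal index.
\end{ex}

\begin{ex}
The trough $f(s)=\eta_0+\omega(|s|)$ occurs in the index of an admissible sequence if and only if
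\begin{equation}\label{dini}
\int_0^a\frac{\omega(h)}h\,dh<\infty .
\end{equation}
Indeed, $D_f(s,h)\le\omega(h)$ for $|s|<h$. For $s\ge h$, concavity gives $D_f(s,h)=\omega(s)-\frac12\{\omega(s-h)+\omega(s+h)\}$, whose integral over $[h,\delta]$ telescopes to at most $\frac12h\omega(h)$. So $\int D_f(s,h)\,ds\le3h\omega(h)$, and (\ref{dini}) is sufficient.

For $0<s\le h$, the choice $y=s$ gives $D_f(s,h)\ge\omega(s)-\frac12\omega(2s)\ge0$. Therefore, for every $\varepsilon\in(0,\delta/2)$,
$$\mathcal N(f)\ge\frac12\int_\varepsilon^{\delta/2}\Big(\omega(s)-\frac{\omega(2s)}2\Big)\frac{ds}s\ge\frac14\int_\varepsilon^{\delta/2}\frac{\omega(s)}s\,ds-\frac14\,\omega(\delta),$$
and (\ref{dini}) is necessary.

The choice $\omega(h)=1/\log(1/h)$ gives the pair of functions mentioned in the Introduction. In particular, the local behaviour of bivariate upcrossings indices cannot be characterized by membership of any vector space of functions.
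\end{ex}

\begin{ex}
Let $d=3$ and $\bn^0=(1,1,1)$. For every real $c$, however large,
$$f(\bn)=\frac12+c\,\frac{|\nu_1-\nu_2|}{\nu_1+\nu_2+\nu_3}$$
belongs to $\V(\bn^0)$. By Theorem \ref{T1} it is locally the index of an admissible sequence with positive marginal extremal indices. On the other hand, for $c\ne0$,
$$f(\bn)=\frac12+c\,\frac{|\nu_1+\nu_2-2\nu_3|}{\nu_1+\nu_2+\nu_3}$$
is not the index of any such sequence near $\bn^0$. The distribution $\partial_1\partial_2\partial_3(\Sigma f)$ is a nonzero multiple of the normal derivative of surface measure on the plane $\nu_1+\nu_2=2\nu_3$. It is not a measure, so $f\notin\V(\bn^0)$.
\end{ex}

\vspace{0.6cm}\noindent{\Large\bf References}

\refmark Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. {\it Acta Arith.} {\bf167}, 143--171.

\refmark Asmussen, S. (1998). Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities. {\it Ann. Appl. Probab.} {\bf8}, 354--374.

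\refmark Bl\"umlinger, M. and Tichy, R.F. (1989). Topological algebras of functions of bounded variation I. {\it Manuscripta Math.} {\bf65}, 245--255.

\refmark Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\it Probab. Surveys} {\bf2}, 107--144.

\refmark Chacon, R.V. and Walsh, J.B. (1976). One-dimensional potential embedding. {\it S\'eminaire de Probabilit\'es X}, 19--23.

\refmark Doukhan, P., Jakubowski, A. and Lang, G. (2015). Phantom distribution functions for some stationary sequences. {\it Extremes} {\bf18}, 697--725.

\refmark Ehlert, A. and Schlather, M. (2008). Capturing the multivariate extremal index: bounds and interconnections. {\it Extremes} {\bf11}, 353--377.

\refmark Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Prob.} {\bf43}, 927--937.

\refmark Martins, A.P. and Ferreira, H. (2005). The multivariate extremal index and the dependence structure of a multivariate extreme value distribution. {\it Test} {\bf14}, 433--448.

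\refmark Martins, A.P. and Sebasti\~ao, J.R. (2015). Methods for estimating the upcrossings index: improvements and comparison. arXiv:1508.00053.

\refmark Nandagopalan, S. (1990). {\it Multivariate Extremes and Estimation of the Extremal Index.} PhD thesis, University of North Carolina, Chapel Hill.

\refmark Ressel, P. (2013). Homogeneous distributions and a spectral representation of classical mean values and stable tail dependence functions. {\it J. Multivariate Anal.} {\bf117}, 246--256.

\refmark Rootz\'en, H. (1988). Maxima and exceedances of stationary Markov chains. {\it Adv. Appl. Prob.} {\bf20}, 371--390.

\refmark Sebasti\~ao, J.R., Martins, A.P., Ferreira, H. and Pereira, L. (2012). Estimating the upcrossings index. arXiv:1204.1905.

\refmark Sendov, B. and Popov, V.A. (1988). {\it The Averaged Moduli of Smoothness.} Wiley, Chichester.

\refmark Smith, R.L. (1988). A counterexample concerning the extremal index. {\it Adv. Appl. Prob.} {\bf20}, 681--683.

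\refmark Smith, R.L. and Weissman, I. (1996). Characterization and estimation of the multivariate extremal index. Technical report, University of North Carolina.

\refmark Viseu, C., Pereira, L., Martins, A.P. and Ferreira, H. (2010). On the multivariate upcrossings index. arXiv:1006.1596.

\end{document}
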